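# Task Release Control without an Arrival Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of the optimal benefit of a decision making queue can be secured when nothing is known about the arrivals. The tasks are identical, the reward is a sigmoidal function of the allocated duration, and the latency penalty is linear. The operator may drop a waiting task or end a service at any time. We show that the static allocation with the waiting penalty doubled, combined with an admission threshold, earns at least half the benefit of a clairvoyant operator. This holds for every sigmoidal function, penalty rate and finite arrival sequence. No deterministic policy guarantees more than $1/\sqrt3\approx0.577$ for all sigmoidal functions. If each duration must be fixed when its service begins, the fraction one half is retained in the limit of a small penalty rate, provided the inflection point is positive.

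## I. Introduction

An operator who inspects surveillance feeds becomes more accurate the longer she looks, while the feeds behind the current one grow stale. Srivastava, Carli, Bullo and Langbort [1] model this situation as a *decision making queue*, with a sigmoidal reward [2] and a linear latency penalty. They solve the static queue in closed form and give a receding horizon policy for Poisson arrivals of known rate. They leave open the online estimation of that rate. Alarms, however, may come in bursts that no rate describes. We therefore ask whether the operator needs an arrival model at all: can one rule earn a fixed fraction of what she could have earned by knowing every arrival time in advance?

Queues with adjustable service effort have mostly been studied under stochastic assumptions. Hopp et al. [3] let a worker end a task in response to the queue length. Srivastava et al. [4] extend [1] to heterogeneous tasks, and Gupta and Srivastava [5] include the cognitive state of the operator. Qu and Varma [6] determine the trade-off between reward and queue length under controlled Poisson arrivals.

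For arbitrary arrivals, the closest work is that of Fiat, Mansour and Nadav [7]. They maximize value minus delay for identical packets with a *fixed* service time, and find that the best competitive ratio is the golden ratio. Feldman and Naor [8] treat packets of different values. In both papers the only decision is admission. Adjustable service times appear in speed scaling, where Bansal et al. [9] and Andrew et al. [10] obtain ratios 3 and 2 for delay plus energy. Those are guarantees on a cost. The benefit is a constant minus a cost, so they give no bound on it in heavy overload.

We know of no earlier guarantee on the benefit when the durations are chosen online and the arrivals are arbitrary. Our contributions are:

1. We give a policy that earns at least half of the clairvoyant benefit, for identical sigmoidal tasks that may be dropped or ended at any time. A version with fixed durations approaches the same fraction as the penalty rate vanishes, if the inflection point is positive.
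2. We show that the best deterministic guarantee over all sigmoidal functions lies between $1/2$ and $1/\sqrt3$. We do not determine its exact value.
3. We show that no uniform deterministic guarantee exists if durations are fixed in advance, if the reward may rise twice, or if there are two kinds of tasks.

For a fixed service time, our policy is an admission threshold of the kind used in [7], whose constant is better in that special case. Our proof prices tasks and time by their marginal values, as in the dual fitting method of Anand et al. [11].

Sections II and III contain the preliminaries and the setup. Section IV treats revisable durations, and Section V treats fixed durations. Section VI establishes the limits on any guarantee. Section VII gives numerical examples, and Section VIII concludes.

## II. Preliminaries

### A. Sigmoidal functions

We call $f:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ *sigmoidal* if it is bounded, Lipschitz, nondecreasing, convex on $[0,t_{\rm inf}]$ and concave on $[t_{\rm inf},\infty)$, for some $t_{\rm inf}\ge0$. This includes Pew's logistic model [2]. Let $c>0$ be the penalty rate.

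We normalize $f(0)=0$. This subtracts the same nonnegative amount from the benefit of every policy, so our guarantees remain valid without it. We also divide $f$ by $c$, so that $c=1$. Define
$$g(t)=f(t)-t,\qquad \psi=\sup_{t>0}\,g(t)/t .$$
We assume $\psi>0$, since otherwise dropping every task is optimal.

If $t_{\rm inf}>0$, then $g(t)/t$ is nondecreasing on $(0,t_{\rm inf}]$ and tends to $-1$ at infinity. It therefore attains $\psi$ at some $\tau\ge t_{\rm inf}$. If $t_{\rm inf}=0$, set $\tau=0$. Let $\hat g(t)=\psi t$ on $[0,\tau]$ and $\hat g=g$ on $[\tau,\infty)$. Then $\hat g$ is concave and $\hat g\ge g$. Its right derivative $z$ is nonincreasing and right continuous, with $z(0)=\psi$.

### B. Static allocation

For $\ell\ge0$, define
$$T(\ell)=\min\{a\ge0 : z(a)\le \ell\},\qquad \varphi(\ell)=\int_\ell^\infty T(y)\,dy .$$
The function $T$ is nonincreasing. It is positive and at least $\tau$ on $[0,\psi)$, and zero on $[\psi,\infty)$. Moreover,
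$$a<T(\ell)\iff z(a)>\ell,\qquad\text{and hence}\qquad g(t)\le\int_0^\infty\min\{t,T(\ell)\}\,d\ell. \tag{1}$$

The duration $T(\ell)$ maximizes $g(t)-\ell t$, and the maximum is $\varphi(\ell)$. Thus the optimal static policy of [1, Section V] allocates $T(k)$ to a task with $k$ tasks waiting behind it.

## III. Problem setup

Finitely many identical tasks arrive at arbitrary times $r_1\le r_2\le\cdots$. The operator serves one task at a time and does not return to a task. A task that waits for time $d$ and is then served for time $t$ contributes $g(t)-d$. A task dropped after waiting for time $d$ contributes $-d$. The *benefit* $B$ is the sum of these contributions.

In contrast with [1], a waiting task may be dropped at any moment, including its arrival. Let $B^*$ be the supremum of the benefit over all schedules chosen with knowledge of the whole arrival sequence. In particular, $B^*$ bounds the benefit of every policy in the model of [1] on the same arrivals.

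An *online* policy knows $f$, $c$ and the past. It does not know whether another task will arrive. It *has guarantee* $\rho$ if $B\ge\rho B^*$ on every finite arrival sequence. For a randomized policy, $B$ is replaced by its expectation.

## IV. Dynamic queue with revisable durations

### A. Problem description

Consider an operator who may end the current service at any time, and so can react to an arrival. We seek an online policy whose guarantee depends on neither $f$ nor $c$. Let $k$ be the number of waiting tasks, excluding the one in service. Let $a$ be the time already spent on the task in service.

### B. Doubling policy

Let $\kappa$ be the largest integer with $2\kappa<\psi$, and set
$$\delta=\psi-2\kappa\in(0,2],\qquad \bar a=\tau(1-\delta/2).$$

**Algorithm 1 (Doubling policy).**

1. Serve admitted tasks in order of arrival, without idling. A task that finds the operator idle starts at once.
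2. During a service, admit an arrival if $k<\kappa$, or if $k=\kappa$ and $a>\bar a$. Otherwise drop it.
3. End the current service as soon as $a\ge\max\{\tau,T(2k)\}$.

A service due to end at the instant of an arrival ends first. Simultaneous arrivals are handled one at a time.

The state is always *idle*, *regular* ($k\le\kappa$ and $a<T(2k)$), or *overfull* ($k=\kappa+1$ and $a<\tau$). Every arrival is of one of four types.

- **(A)** The state is idle, or regular with $a<T(2k+2)$. It becomes $(0,0)$ or $(k+1,a)$, respectively.
- **(B)** The state is regular, the task is admitted, and $a\ge\max\{\tau,T(2k+2)\}$. The current service ends and the state becomes $(k,0)$.
- **(C)** The state is $(\kappa,a)$ with $\bar a<a<\tau$. It becomes overfull.
- **(D)** The state is overfull, or is $(\kappa,a)$ with $a\le\bar a$. The task is dropped.

### C. Performance guarantee

We first bound the clairvoyant benefit. We write $|E|$ for the length of a set of times $E$.

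**Lemma 1 (Covering bound).** *For each task $i$, choose a measurable function $U_i$ with $0\le U_i\le T$, and define*
$$M_i(\ell)=\sum_{j\ge0}U_i(\ell+j),\qquad E_\ell=\bigcup_i\,[r_i,\;r_i+M_i(\ell)).$$
*Then*
$$B^*\le\sum_i\int_0^\infty(T-U_i)\,d\ell+\int_0^\infty|E_\ell|\,d\ell .$$

*Proof.* Suppose a schedule serves task $i$ on $I=[r_i+d,\,r_i+d+t)$. Put
$$D(\ell)=\min\{d,M_i(\ell)\}-\min\{d,M_i(\ell+1)\}.$$
Since $M_i(\ell)=U_i(\ell)+M_i(\ell+1)$, we have $D\ge0$ and
$$(M_i(\ell)-d)^+\ \ge\ (M_i(\ell)-d)^+-(M_i(\ell+1)-d)^+=U_i(\ell)-D(\ell).$$
It follows that
$$|I\cap E_\ell|\ \ge\ \min\{t,(M_i(\ell)-d)^+\}\ \ge\ \min\{t,T(\ell)\}-\big(T(\ell)-U_i(\ell)\big)-D(\ell).$$
The integral of $D$ telescopes to $\int_0^1\min\{d,M_i\}\,d\ell\le d$. Integrating over $\ell$ and using (1) gives
$$g(t)-d\le\int_0^\infty(T-U_i)\,d\ell+\int_0^\infty|I\cap E_\ell|\,d\ell .$$
The service intervals are disjoint, and dropped tasks contribute at most zero. Summing over the tasks proves the lemma. ∎

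We attach three numbers to each state of Algorithm 1.

| State | $w$ | $V$ | $P$ |
|---|---|---|---|
| idle | $0$ | $0$ | $\varphi(0)$ |
| regular | $\min\{z(a),2k+2\}$ | $\sum_{j=0}^{k-1}\varphi(2j)+\int_{2k}^\infty(T-a)^+d\ell$ | $\varphi(2k+2)+\int_{2k}^{2k+2}\min\{a,T\}\,d\ell$ |
| overfull | $\psi$ | $\sum_{j=0}^{\kappa}\varphi(2j)-(2-\delta)(\tau-a)$ | $(2-\delta)(\tau-a)$ |

Here $V$ is the benefit still to come, under the doubled waiting penalty, if no further task arrives. The number $w$ serves as a price for time. In regular states, $P$ serves as a price for a task.

Superscripts $-$ and $+$ denote values just before and just after arrival $i$. Let $v_i=V_i^+-V_i^-$. Let $p_i=P_i^+$ for types (A) and (B), and $p_i=0$ for types (C) and (D). Finally, let $G$ be the sum of $g$ over the allocated durations, and let $W=\int k(s)\,ds$ be the total waiting time. Then $B=G-W$.

**Lemma 2 (Balance equations).** *For Algorithm 1, the following statements hold:*

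1. *$w$ is nonincreasing between arrivals, and $0\le w_i^+-w_i^-\le2$. For types (C) and (D), $w_i^-=w_i^+=\psi$.*
2. *$v_i\ge0$ for every arrival, and $v_i=P_i^-$ for types (A) and (B).*
3. *$\sum_i v_i=G-2W$ and $\sum_i p_i+\int w\,ds=G$.*

*Proof.* During a service with no arrivals, $w$ is nonincreasing because $z$ is. In a regular state $w>2k$, and just after that service ends $w\le2k$. The end of an overfull service leaves $w=\psi$.

An arrival of type (A) takes $w$ from $2m$ into $(2m,2m+2]$, where $m=k+1$, or $m=0$ if the operator was idle. Type (B) takes $w$ from $z(a)\in(2k,2k+2]$ to $\min\{\psi,2k+2\}$. For types (C) and (D) we have $z(a)=\psi\le2\kappa+2$. This proves the first statement.

For the second statement, an arrival at an idle operator has $v_i=\varphi(0)=P_i^-$. An arrival of type (A) or (B) at a regular state $(k,a)$ gives
$$V_i^+=\sum_{j=0}^{k}\varphi(2j)+\int_{2k+2}^\infty(T-a)^+d\ell ,$$
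where the integral vanishes for type (B). Hence
$$v_i=\varphi(2k)-\int_{2k}^{2k+2}(T-a)^+d\ell=P_i^-.$$
For type (C), $P_i^-=\delta a$ and
$$v_i=\delta a-(2-\delta)(\tau-a)=2(a-\bar a)>0.$$
For type (D), $v_i=0$. In all four cases,
$$v_i=P_i^--P_i^++p_i. \tag{2}$$

For the third statement, (1) shows that during a service $\dot V=2k-z(a)$ and $\dot P=w-2k$ almost everywhere. By the table, $V$ and $P$ do not jump when a service ends without an arrival. Every duration is at least $\tau$, where $g=\hat g$, so $z(a)$ integrates to $G$ over the busy time. The run starts and ends idle. Therefore
$$\sum_iv_i=G-2W,\qquad \sum_i(P_i^--P_i^+)=\int w\,ds-2W .$$
Summing (2) completes the proof. ∎

We now choose the functions in Lemma 1. For a regular state $(k,a)$, define the nonincreasing function
$$U^{k,a}(\ell)=\begin{cases}T(\ell),&\ell<2k,\\ (T(\ell)-a)^+,&2k\le\ell<2k+2,\\ 0,&\ell\ge2k+2.\end{cases}$$
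For types (A) and (B), let $U_i$ be this function for the state just after arrival $i$. For types (C) and (D), let $U_i=U^{\kappa,0}=T$. In every case,
$$\int_0^\infty(T-U_i)\,d\ell=p_i. \tag{3}$$

With $\langle\ell\rangle$ denoting the fractional part of $\ell$, define the *overhang* $e=e_1+e_2$ by
$$e_1(\ell)=\sum_{j:\,2j+1>\ell}T(2j+1+\langle\ell\rangle),\qquad e_2(\ell)=\begin{cases}\bar a,&\ell<\psi\text{ and }\langle\ell\rangle<\delta,\\0,&\text{otherwise.}\end{cases}$$
The next two lemmas show that $E_\ell$ outlasts the periods with $w>\ell$ by at most $e(\ell)$, and that the increments $v_i$ pay for this excess.

**Lemma 3 (Length of the overhang).** *For every $\ell\ge0$,*
$$E_\ell\subseteq\{s:w(s)>\ell\}+[0,e(\ell)].$$

*Proof.* For a given state, let $L(\ell)$ be the time for which $w$ would stay above $\ell$ if no further task arrived. A service with $j\le\kappa$ tasks waiting has $w>\ell$ throughout if $2j>\ell$. It has $w>\ell$ until age $T(\ell)$ if $2j\le\ell<2j+2$, and never if $\ell\ge2j+2$. Hence, in a regular state,
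$$L^{k,a}(\ell)=U^{k,a}(\ell)+\sum_{j:\,2j>\ell}U^{k,a}(2j). \tag{4}$$
In an overfull state, $L(\ell)=\tau-a+L^{\kappa,0}(\ell)$ for $\ell<\psi$.

These formulas show that no arrival decreases $L$. Thus, if $L_i$ is its value just after arrival $i$, the actual run has $w>\ell$ on $[r_i,r_i+L_i(\ell))$.

If $M_i(\ell)>0$, then $U_i(\ell)>0$, so $\ell<w_i^+\le\psi$ and $L_i(\ell)>0$. It therefore suffices to prove $M_i(\ell)\le L_i(\ell)+e(\ell)$ for $\ell<\psi$. Sorting the points $\ell+1,\ell+2,\dots$ by the parity of their integer parts gives
$$M_i(\ell)\le S+e_1(\ell),\qquad S:=U_i(\ell)+\sum_{j:\,2j>\ell}U_i(2j+\langle\ell\rangle).$$
It remains to show that $S\le L_i(\ell)+e_2(\ell)$.

For types (A) and (B), monotonicity of $U_i$ and (4) give $S\le L_i(\ell)$. If the state after the arrival is overfull, then $S\le L^{\kappa,0}(\ell)\le L_i(\ell)$.

The remaining case is a task dropped in a state $(\kappa,a)$ with $a\le\bar a$. Here $L_i(\ell)=L^{\kappa,0}(\ell)-a$.

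- If $\langle\ell\rangle<\delta$, then $S\le L^{\kappa,0}(\ell)\le L_i(\ell)+\bar a=L_i(\ell)+e_2(\ell)$.
- If $\langle\ell\rangle\ge\delta$, then $\ell<2\kappa+\delta$ forces $\ell<2\kappa$. The term $j=\kappa$ of $S$ is $T(2\kappa+\langle\ell\rangle)=0$, whereas the corresponding term of $L^{\kappa,0}(\ell)$ is $T(2\kappa)\ge\tau\ge a$. Hence $S\le L_i(\ell)$. ∎

**Lemma 4 (Cost of the overhang).** *Every arrival satisfies $\int_{w_i^-}^{w_i^+}e(\ell)\,d\ell\le v_i$.*

*Proof.* For types (C) and (D) the integral is zero, and $v_i\ge0$.

Let $O_j=\int_{2j+1}^{2j+2}T\,d\ell$, and fix an integer $m$ with $0\le m\le\kappa$. The definition of $e_1$ and the monotonicity of $T$ give
$$\int_{2m}^{2m+1}e_1=O_m+\sum_{j>m}O_j,\qquad\int_{2m+1}^{2m+2}e_1=\sum_{j>m}O_j,\qquad 2\sum_{j>m}O_j\le\varphi(2m+2). \tag{5}$$

If $m<\kappa$, the integral of $e_2$ over $[2m,2m+2]$ is $\tau(2-\delta)\min\{\delta,1\}\le\tau$. If $m=\kappa$, it is at most $\tau\delta(1-\delta/2)\le\tau\min\{\delta,1\}$. In both cases,
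$$\int_{2m}^{2m+2}e_2\le\int_{2m}^{2m+1}\min\{\tau,T\}\,d\ell. \tag{6}$$

For type (A), $[w_i^-,w_i^+]\subseteq[2m,2m+2]$ with $m\le\kappa$ as in the proof of Lemma 2. By (5) and (6), the integral is at most $\varphi(2m)\le P_i^-=v_i$.

For type (B), take $m=k$. The range of integration lies in $[z(a),2k+2]$. It meets $[2k,2k+1)$ only if $z(a)<2k+1$, and in that case $T\le a$ on $[2k+1,2k+2]$ by (1). So (5) bounds the integral of $e_1$ by
$$\varphi(2k+2)+\int_{2k+1}^{2k+2}\min\{a,T\}\,d\ell.$$
Adding (6) and using $\tau\le a$ gives the bound $P_i^-=v_i$. ∎

**Theorem 5 (Dynamic queue with revisable durations).** *For identical tasks with any sigmoidal reward and any penalty rate, Algorithm 1 satisfies $B\ge B^*/2$ on every finite arrival sequence.*

*Proof.* Let $N(\ell)$ be the number of arrivals with $w_i^-\le\ell<w_i^+$. Since $w$ rises only at arrivals, the set $\{w>\ell\}$ is a union of at most $N(\ell)$ intervals. Lemma 3 gives
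$$|E_\ell|\le|\{w>\ell\}|+N(\ell)e(\ell).$$
Integrating over $\ell$ and applying Lemma 4,
$$\int_0^\infty|E_\ell|\,d\ell\le\int w\,ds+\sum_iv_i .$$
Lemma 1, equation (3) and Lemma 2 now yield
$$B^*\le\Big(\sum_ip_i+\int w\,ds\Big)+\sum_iv_i=G+(G-2W)=2B.\qquad∎$$

**Remark 6 (Role of the doubling).** Present large batches every $\eta$ time units for a long time. As $\eta\to0$, the clairvoyant operator earns at a rate approaching $\psi$, with no task waiting.

The undoubled static rule, which is the greedy policy of [1] with its rate parameter set to zero, starts each service with at least $\psi-1$ tasks waiting. It earns at rate at most $1$. Algorithm 1 keeps at least $\kappa-1$ tasks waiting once $\eta<T(2\kappa)$, so it earns at rate at most $\psi/2+2$.

For a fixed nonconstant $f$, we have $\psi\to\infty$ as $c\to0$. Thus the guarantee of the undoubled rule tends to zero, and the constant $1/2$ is exact for Algorithm 1. □

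**Remark 7 (Concave rewards).** If $f$ is concave, we may take $\tau=0$, and overfull states do not occur. In the original units, with $n$ tasks in the system, a service ends when the marginal reward falls to $(2n-1)c$. The static policy uses $nc$. □

## V. Dynamic queue with fixed durations

### A. Problem description

Now require, as in [1], that each duration be fixed when its service begins. Waiting tasks may still be dropped at any time. We assume $t_{\rm inf}>0$, so that $g(\tau)>0$.

### B. Doubling policy

**Algorithm 2 (Doubling policy with fixed durations).**

1. Serve admitted tasks in order of arrival, without idling.
2. Admit an arrival if and only if at most $\kappa$ tasks are waiting.
3. Allocate $T(2k)$ to a task whose service begins with $k$ tasks waiting.

**Theorem 8 (Dynamic queue with fixed durations).** *Let $f$ be sigmoidal with $t_{\rm inf}>0$, and let $\varepsilon=2T(0)/g(\tau)$. If $\varepsilon<1$, then Algorithm 2 has guarantee*
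$$\frac12\cdot\frac{1-\varepsilon}{1+\varepsilon}.$$
*For fixed $f$ in the original units, $\varepsilon\to0$ as $c\to0$.*

*Proof.* Postpone every arrival that occurs during a service of Algorithm 2 to the end of that service. No arrival moves by more than $T(0)$. Run Algorithm 1 on the postponed sequence.

The two runs serve the same tasks on the same intervals, by induction over the services. Indeed, suppose a service begins with $k\le\kappa$ tasks waiting, and $q$ tasks arrive during it in the original sequence. It lasts $T(2k)$ in both runs. If $k+q=0$, both runs become idle. Otherwise Algorithm 1 sees the $q$ arrivals at age zero, and in both runs the next service proceeds with $\min\{k+q-1,\kappa\}$ tasks waiting.

Let $B'$ be the benefit of this run of Algorithm 1, and let $n$ be the number of tasks served. Then $B\ge B'-nT(0)$.

Apply Lemma 1 to the original arrival times, with the functions $U_i$ of the postponed run. By Lemma 3,
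$$E_\ell\subseteq\{w>\ell\}+[-T(0),e(\ell)].$$
This adds $T(0)\sum_i(w_i^+-w_i^-)\le2nT(0)$ to the bound in the proof of Theorem 5. Hence $B^*\le2B'+2nT(0)$.

Every duration lies in $[\tau,T(0)]$, where $g$ is nondecreasing, so $n\,g(\tau)\le G$. Lemma 2 gives $G\ge2W$, that is, $G\le2B'$. Therefore $nT(0)\le\varepsilon B'$, and the guarantee follows.

In the original units, $\varepsilon=2ct_0/(f(\tau)-c\tau)$, where $t_0$ is the least maximizer of $f(t)-ct$ and $\tau$ does not depend on $c$. As $c$ decreases to zero, $t_0$ is nondecreasing. If it stays bounded, then $ct_0\to0$. Otherwise $ct_0/2\le f(t_0)-f(t_0/2)\to0$, because $f$ is bounded and monotone. ∎

## VI. Limits on the guarantee

### A. Identical sigmoidal tasks

The constant in the second statement below is that of [7]. We prove it for our model, in which the operator has more freedom.

**Theorem 9 (Upper limits).** *Suppose that for every sigmoidal $f$ some online policy with revisable durations has guarantee $\rho$.*

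1. *If the policies are deterministic, then $\rho\le1/\sqrt3$.*
2. *If they may be randomized, then $\rho\le(\sqrt5-1)/2$.*

*Proof.* Take $f(t)=(R+1)\min\{t,1\}$. With $n$ tasks in the system, the benefit accrues at rate at most $R+1-n$.

If the arrivals have ended and $n$ tasks are present, the further benefit is at most $\sum_{j=0}^{n-1}(R-j)^+$. Indeed, a service followed by $j$ others earns at rate at most $R-j$ for at most one time unit, and the rate is nonpositive at all other times.

For the first statement, let $R=(3+\sqrt3)/2$, so that
$$\frac{R-1}{R}=\frac{R}{3R-3}=\frac1{\sqrt3}.$$
Present three tasks at each of the times $0,\eta,2\eta,\dots,H$, where $\eta<1$. Stop early if the system holds at most one task at some moment strictly between two of these times.

If the last batch arrives at time $s$, then $B^*\ge Rs+3R-3$: serve one task of each earlier batch for time $\eta$, and all three of the last batch in full. Before time $s$, the policy earns at rate at most $R-1$. After an early stop,
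$$B\le(R-1)s+R\eta+R\le(1/\sqrt3+\eta)B^*.$$
Otherwise $B\le(R-1)H+3R-3$ and $B^*\ge RH$. Let $\eta\to0$ and $H\to\infty$.

For the second statement, let $R$ be a large integer and $\gamma=(\sqrt5-1)/2$. Present $R$ tasks at each of the times $0,1,2,\dots$. After each batch, end the sequence independently with probability $1/(\gamma R)$. The expected number of batches is $\gamma R$, and
$$\mathbb E B^*\ge R(\gamma R-1)+R^2/2.$$

Consider the unit period following a batch, and let $n$ tasks be present just before its end. The policy earns at most $R+1-n$ in this period. Whether the batch was the last is independent of $n$. Hence
$$\mathbb E B\le\max_{n\ge0}\Big[\gamma R(R+1-n)+\sum_{j=0}^{n-1}(R-j)^+\Big]=\frac{1+\gamma^2}{2}R^2+O(R).$$
Letting $R\to\infty$ gives $\rho\le(1+\gamma^2)/(1+2\gamma)=\gamma$. ∎

Each construction has a bounded expected number of tasks. By uniform approximation of $f$, both limits also hold for smooth sigmoidal functions.

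### B. Relaxing the assumptions

**Theorem 10 (Failure of uniform guarantees).** *Let $\rho>0$. In each of the following settings there are rewards for which no deterministic online policy has guarantee $\rho$:*

1. *identical tasks with a concave reward, and fixed durations;*
2. *identical tasks with a nondecreasing reward that rises on two separate intervals, and revisable durations;*
3. *two kinds of tasks with concave rewards, the kind being revealed on arrival, and revisable durations.*

*Proof.* Let $H$ be a sufficiently large even integer, and suppose that a policy has guarantee $\rho$.

In the first setting, let $f(t)=t+\min\{t,\sqrt t\}$ on $[0,H^2]$, and let $f$ be constant afterwards. Then $\max g=H$, so the policy must give a lone task a duration $t\ge\rho^2H^2$. If this service starts at time $s$, present further tasks at times $s+1,\dots,s+\lfloor t/2\rfloor$. Each is either dropped or waits at least $t/2\ge H$. Thus $B\le H$, while $B^*\ge\lfloor t/2\rfloor$. This is a contradiction for large $H$.

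In the second setting, let $f$ interpolate linearly between
$$f(0)=0,\qquad f(1)=f(H^2-1)=2,\qquad f(H^2)=H^2+H,$$
and be constant afterwards. Call a service *long* if it exceeds $H^2-1$. A long service contributes at most $H$, and any other service contributes at most $\min\{1,2-t\}$. The policy must therefore give a lone task a long service, starting at some time $s$.

Present further tasks at times $s+H^2/2+j$, for $j=1,\dots,H^2/4$. Then $B^*\ge H^2/4$. A task served after a long service has waited at least $H^2/4-1\ge H$, and contributes at most zero. So $B\le H$ if the first service is long. Otherwise the first service lasts at least $H^2/2$, and
$$B\le(2-H^2/2)+H+H^2/4\le H.$$
In both cases $B\le4B^*/H$, a contradiction.

In the third setting, let $f_1(t)=(1+1/H)\min\{t,H^2\}$ and $f_2(t)=\frac32\min\{t,1\}$. Present one task of the first kind at time $0$. At each of the times $1,\dots,H^2$, present a task of the second kind, unless the first task has left earlier. If $N$ such tasks are presented, then $B^*\ge\max\{H,N/2\}$.

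While the first task is present, the benefit increases only during its service, at rate at most $1/H$ and by at most $H$ in total. It leaves before time $N+1$ unless $N=H^2$. After it leaves, the benefit increases only when a single task remains, and so by at most $1/2$. Hence
$$B\le(N+1)/H+1/2\le3B^*/H,$$
again a contradiction. ∎

## VII. Numerical examples

We use the data of the dynamic example in [1], namely $f(t)=1/(1+e^{5-t})$ and $c=0.01$. After normalization, $\tau\approx6.76$, $\psi\approx11.52$, $\kappa=5$ and $\bar a\approx1.61$.

**Example 11.** The durations in seconds are as follows.

| Waiting tasks $k$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| Static policy, $T(k)$ | 9.58 | 8.87 | 8.44 | 8.13 | 7.89 | 7.68 |
| Doubling policy, $T(2k)$ | 9.58 | 8.44 | 7.89 | 7.50 | 7.20 | 6.94 |

The static policy serves with up to eleven tasks waiting. Algorithm 1 admits five. It admits a sixth only after $1.61$ seconds of the current service, and then ends that service as soon as it has lasted $6.76$ seconds. This rule earns at least half of the clairvoyant benefit on every arrival sequence. In particular, it does so in expectation for any number of Poisson arrivals of any rate. □

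**Example 12.** With fixed durations, $\varepsilon\approx0.246$, and Theorem 8 guarantees at least $30\%$ of the clairvoyant benefit. □

## VIII. Conclusions

An operator who faces identical sigmoidal tasks, and who may drop or end them at any time, needs no arrival model to secure half of the clairvoyant benefit. It suffices to use the static allocation with the waiting penalty doubled, together with an admission threshold. Deterministic policies lose every uniform guarantee if the durations are fixed, the reward rises twice, or the tasks differ. With fixed durations and a positive inflection point, the fraction one half is recovered as the penalty rate vanishes.

The exact constants remain open. The best deterministic guarantee lies in $[1/2,\,1/\sqrt3]$, and the best randomized guarantee lies in $[1/2,\,(\sqrt5-1)/2]$. A natural next question is whether a randomized policy attains the golden ratio for every sigmoidal function.
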